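\documentclass[12pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fct}[thm]{Fact}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cG}{\overline{\Gamma}}

\title{Global convergence of Shrink-Wrapping trajectories\\ to the central line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Shrink-Wrapping approach to Linear Programming (LP), a strictly feasible point moves towards the solution of the hyperbolic relaxation that it defines. For nondegenerate LP, Zinchenko proved that trajectories started close enough to the central line converge to it exponentially, and conjectured that every trajectory eventually gets that close.

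We prove this conjecture, and do so without the nondegeneracy assumption. Let $\beta$ be the number of variables that are positive somewhere on the optimal face, and let the relaxation have degree $\beta+1$. By time $\ln\kappa+80\beta$, where $\kappa$ measures the initial optimality gap, every trajectory lies in an explicit wedge around the central line. From then on its angle with the line decays like $e^{-t/\beta}$. The constants are absolute, the entry time has optimal order, and the exponent is exact for every trajectory off the line.

We also show that a trajectory started at the analytic center can have exponential total curvature.
\end{abstract}

\section{Introduction}

Our subject is the linear program
\[
\min_x\{c^Tx:\ Ax=b,\ x\in\R^n_+\},\qquad A\in\R^{m\times n}.
\]
Path-following interior-point methods solve it by tracing the central path. Renegar's Shrink-Wrapping approach offers other curves to trace. A strictly feasible point $d$ determines a convex cone containing $\R^n_+$, and hence a relaxation of the problem. If $x(d)$ solves the relaxation, then $d$ moves according to $\dot d=x(d)-d$.

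The cones come from hyperbolic polynomials. Their convexity is due to G\aa rding~\cite{Garding}, and their use in optimization to G\"uler~\cite{Guler}. Derivative relaxations were studied by Renegar~\cite{Renegar:Poly}, who showed in~\cite{Renegar:SW} that the dynamics leads to optimality for general hyperbolic programs. That theorem is global, but it does not describe the direction of approach.

The direction was studied by Zinchenko~\cite{Zin:thesis,Zin}. He assumes that the LP is \emph{nondegenerate}, meaning that it has a unique solution $x^*$ with exactly $m$ positive coordinates, and takes the relaxation of degree $m+1$. There is then an invariant segment ending at $x^*$, the \emph{central line}, along which $x(d)=x^*$. The main theorem of~\cite{Zin} states that trajectories started in a thin enough wedge around this line converge to it exponentially. The aperture of the wedge and the exponents depend on the instance. In the same paper it is conjectured that every trajectory enters the wedge, and suggested that nondegeneracy can be dropped. We know of no later published work on either question.

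Theorem~\ref{main} answers both. It applies to every starting point at which the relaxation has a solution, and it allows primal and dual degeneracy. It bounds the time of entry into an explicit wedge, uniformly over starting points with a given objective value, and it determines the exact rates of convergence. The degree of the relaxation is matched to the optimal face. It equals $m+1$ for a nondegenerate LP, and no other degree is suitable (Remark~\ref{degree}).

We measure the distance to the central line by the local Karmarkar potential, which Tsuchiya and Muramatsu used for affine scaling~\cite{Tsuchiya,TM}. For the limiting direction of affine scaling trajectories see~\cite{MS,AM}. We show that this potential decreases along the whole of every Shrink-Wrapping trajectory. The rate of decrease comes from inequalities between a boundary point of the cone and its normal, with constants independent of $n$.

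Section~\ref{sec:basics} proves these inequalities and Section~\ref{sec:setting} sets up the dynamics. Section~\ref{sec:main} contains the main theorem and a quadratically convergent discrete scheme. In Section~\ref{sec:curv} we transfer the curvature lower bound of Allamigeon, Benchimol, Gaubert and Joswig~\cite{ABGJ} from the central path to Shrink-Wrapping.

\section{Basics}\label{sec:basics}

\subsection{Elementary symmetric polynomials and their cones}

Let $E_j$ be the $j$th elementary symmetric polynomial, with $E_0=1$, and $E_j=0$ if $j$ is negative or exceeds the number of variables. We write $z_{-i}$ and $z_{-ij}$ for $z$ with the indicated coordinates deleted. Componentwise ratios and products are $x./y$ and $x\circ y$, and $\|\cdot\|$ is the Euclidean norm. We use $E_k(z)=E_k(z_{-i})+z_iE_{k-1}(z_{-i})$ throughout.

For vectors of length at least $k$, the hyperbolicity cone of $E_k$ in direction $\one$ and its closure are the convex cones
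\[
\Gamma_k=\{z:E_1(z),\dots,E_k(z)>0\},\qquad \cG_k=\{z:E_1(z),\dots,E_k(z)\ge0\}.
\]
Deleting a coordinate maps $\Gamma_k$ into $\Gamma_{k-1}$ and $\cG_k$ into $\cG_{k-1}$; see~\cite{LT,Renegar:Poly}. Appending a nonnegative coordinate preserves membership in $\Gamma_k$.

\begin{fct}\label{newton}
Let $y\in\R^n$ and $e_i=E_i(y)$.
\begin{itemize}
\item[\textup{(A)}] $e_j^2\ge(1+1/j)e_{j-1}e_{j+1}$ for $j\ge1$. In particular, $e_j^2\ge e_{j-1}e_{j+1}$ for all $j$.
\item[\textup{(B)}] The form $e_{j-2}X^3+3e_{j-1}X^2Y+3e_jXY^2+e_{j+1}Y^3$ is a product of real linear forms.
\end{itemize}
\end{fct}

Part A follows from Newton's inequalities, and part B is a limiting case of Rosset's cubic inequalities~\cite{Rosset}. To obtain B directly, apply $\partial_X^{M+n-j-1}\partial_Y^{M+j-2}$ to $(XY)^M\prod_i(X+y_iY)$. By Rolle's theorem the result splits into real linear factors. Up to a constant, it is the form in B with each $e_i$ multiplied by $(M+n-i)!\,(M+i)!$. The ratios of these four multipliers tend to $1$ as $M\to\infty$.

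Fix an integer $\beta\ge1$. Put $Q_k=E_{k-1}/E_k$ on $\Gamma_k$, so that $Q_0=0$, and put
\[
\theta(v)=\frac1{Q_\beta(v)}=\frac{E_\beta(v)}{E_{\beta-1}(v)},\qquad v\in\Gamma_\beta .
\]

\begin{lem}\label{theta}
Let $v\in\Gamma_\beta\cap\cG_{\beta+1}$.
\begin{itemize}
\item[\textup{(A)}] If $v_a>0$, then $Q_\beta(v)\le1/v_a+Q_{\beta-1}(v_{-a})$.
\item[\textup{(B)}] If $|\B|=\beta$ and $v_\B>0$, then $1/\theta(v)\le\sum_{a\in\B}1/v_a$.
\item[\textup{(C)}] $\theta(v)\ge-v_i/\beta$ for every $i$.
\end{itemize}
\end{lem}

\begin{proof}
Let $e_k=E_k(v_{-a})$. As $e_\beta\ge0$, we have $E_\beta(v)\ge v_ae_{\beta-1}>0$. Dividing $E_{\beta-1}(v)=e_{\beta-1}+v_ae_{\beta-2}$ by this gives A. Part B follows by induction on $\beta$.

For C, suppose $v_i<0$ and now let $e_k=E_k(v_{-i})$. Then $e_\beta>0$, and $E_{\beta+1}(v)\ge0$ gives
\[
|v_i|\le\frac{e_{\beta+1}}{e_\beta}\le\frac{\beta}{\beta+1}\,\frac{e_\beta}{e_{\beta-1}} .
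\]
Hence $E_\beta(v)=e_\beta-|v_i|e_{\beta-1}\ge|v_i|e_{\beta-1}/\beta$, while $E_{\beta-1}(v)\le e_{\beta-1}$.
\end{proof}

\subsection{Boundary points and their normals}

Call $z\in\R^n$, $n>\beta$, a \emph{smooth point} if $z\in\Gamma_\beta$ and $E_{\beta+1}(z)=0$. Near such a point, $\cG_{\beta+1}$ is defined by $E_{\beta+1}\ge0$ alone. Its inner normal there is the vector $\omega$ with
\[
\omega_j=\frac{E_\beta(z_{-j})}{E_\beta(z)}=1-\frac{z_jE_{\beta-1}(z_{-j})}{E_\beta(z)}\ge0 .
\]
Thus $1-\omega_j$ has the sign of $z_j$. Counting monomials gives
\begin{equation}\label{euler}
\sum_j\omega_j=n-\beta,\qquad\sum_j\omega_jz_j=0 .
\end{equation}
For $a\ne b$, expanding in $z_a$ and $z_b$ gives
\begin{equation}\label{pairs}
\omega_a-\omega_b=(z_b-z_a)\frac{E_{\beta-1}(z_{-ab})}{E_\beta(z)},\qquad
\omega_az_a-\omega_bz_b=(z_a-z_b)\frac{E_\beta(z_{-ab})}{E_\beta(z)} .
\end{equation}
In particular, $z_a\le z_b$ implies $\omega_a\ge\omega_b$. A smooth point is \emph{regular} if $\omega>0$. At a regular point we abbreviate $\theta=\theta(z)$ and $u_j=\sqrt{\omega_j}$.

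\begin{lem}\label{sandwich}
At a regular point, for every $j$,
\begin{equation}\label{sand}
\theta(1-\omega_j)\le z_j\le2\theta(1/u_j-1)\le\theta(1/\omega_j-1).
\end{equation}
Moreover,
\begin{equation}\label{ball}
\sum_{j=1}^n(1-u_j)^2\le\beta .
\end{equation}
\end{lem}

\begin{proof}
Let $e_k=E_k(z_{-j})$. The first inequality follows from
\[
\theta(1-\omega_j)=\frac{z_je_{\beta-1}}{E_{\beta-1}(z)}=z_j-\frac{z_j^2e_{\beta-2}}{E_{\beta-1}(z)} .
\]
For the second we may assume $z_j\ne0$. After division by $E_\beta(z)$, the numbers $z_j^2e_{\beta-2}$, $z_je_{\beta-1}$, $e_\beta$, $e_{\beta+1}$ become
\[
z_j/\theta-1+\omega_j,\qquad1-\omega_j,\qquad\omega_j,\qquad-z_j\omega_j .
\]
Substitute $X=z_j$ and $Y=1-\tau$ in Fact~\ref{newton}(B), with index $\beta$, and divide by $z_jE_\beta(z)$. We find that $\omega_j\tau^3-3\tau+2+z_j/\theta$ has three real roots. Its value at the local minimum $\tau=1/u_j$ is therefore nonpositive, which is the second inequality. The third is $(1/u_j-1)^2\ge0$.

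Finally, $0=\sum\omega_jz_j\le2\theta\sum(u_j-\omega_j)$. So $\sum u_j\ge\sum\omega_j=n-\beta$, and \eqref{ball} follows.
\end{proof}

Split the indices into sets $\B$ and $\N$ with $|\B|=\beta$, and put
\[
S=\sum_{a\in\B}\omega_a,\qquad P=\sum_{a\in\B}\omega_az_a,\qquad Z=\sum_{j\in\N}z_j,\qquad
\lambda=\max\Big\{\frac PS,\ -\min_jz_j\Big\}.
\]
Deleting the coordinates in $\B$ shows that $Z\ge0$ on all of $\cG_{\beta+1}$. By \eqref{euler},
\begin{equation}\label{ZP}
Z+P=\sum_{j\in\N}(1-\omega_j)z_j .
\end{equation}
In our application $\lambda$ will be close to $1$ or larger. The next lemma then supplies the exponent $1/\beta$, and also controls the coordinates where $\omega_j$ is very small.

\begin{lem}\label{lower}
At a regular point, $\theta\ge\lambda/\beta$. Also,
\[
z_j\ge\frac{\lambda}{4\beta}\,\frac{1-\omega_j}{u_j}\qquad\text{for each }j\in\N\text{ with }\omega_j<1 .
\]
\end{lem}

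\begin{proof}
We first reduce the second claim to a bound of the same kind as the first. For $j$ as stated, $z_j>0$ and $z_{-j}\in\Gamma_\beta$. Put
\[
q=\theta(z_{-j}),\qquad R=\sqrt{q(q+z_j)},\qquad\tau=R-q>0,\qquad v=(z_{-j},\tau,\tau)\in\Gamma_\beta .
\]
Since $\omega_j=q/(q+z_j)$, we have $z_j=R(1-\omega_j)/u_j$. Also,
\[
E_{\beta+1}(v)=E_{\beta-1}(z_{-j})\,(-z_jq+2\tau q+\tau^2)=0,
\]
so Lemma~\ref{theta} applies to $v$. Appending a coordinate $\tau\ge0$ raises $\theta$ by at most $\tau$, whence $\theta(v)\le q+2\tau\le2R$. It is therefore enough to prove
\begin{equation}\label{goal}
\theta(z)\ge\lambda/\beta,\qquad\theta(v)\ge\lambda/(2\beta)\quad\text{for each such }v.
\end{equation}
If $\lambda=-\min_iz_i$, both follow from Lemma~\ref{theta}(C). So assume $\lambda=P/S>0$.

\emph{Case 1: $z_\B>0$, and $E_\beta(z_{-ab})\le0$ for all distinct $a,b\in\B$.} By \eqref{pairs}, the numbers $\omega_az_a$ and $1/z_a$, $a\in\B$, are similarly ordered. Chebyshev's sum inequality gives $\beta S\ge P\sum_\B1/z_a$. Lemma~\ref{theta}(B), applied to $z$ and to $v$, yields \eqref{goal}.

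\emph{Case 2: otherwise.} As $P>0$, we must have $\beta\ge2$. We claim that $u_a+u_b\ge1$ for some distinct $a,b\in\B$. This is clear if some $z_a\le0$, since then $u_a\ge1$. If $z_\B>0$, choose $a,b$ with $e_\beta>0$, where $e_k=E_k(z_{-ab})$. Here $e_{\beta-2}>0$ and $e_{\beta-1}\ge0$, so $e_{\beta-1}>0$ by Fact~\ref{newton}(A). The cubic $e_{\beta-2}X^3+3e_{\beta-1}X^2+3e_\beta X+e_{\beta+1}$ has real roots with negative sum, and hence a root $-w<0$. Using $E_{\beta+1}(z)=0$ and then maximizing over $w>0$, we get
\[
z_az_be_{\beta-1}\le-e_{\beta+1}\le3e_{\beta-1}w^2-e_{\beta-2}w^3\le4e_{\beta-1}^3/e_{\beta-2}^2 .
\]
Thus $z_az_be_{\beta-2}\le2\sqrt{z_az_b}\,e_{\beta-1}$, and
\[
E_\beta(z)\le e_\beta+(\sqrt{z_a}+\sqrt{z_b})^2e_{\beta-1}
\le\Big(\sqrt{e_\beta+z_be_{\beta-1}}+\sqrt{e_\beta+z_ae_{\beta-1}}\Big)^2 .
\]
The right-hand side is $(u_a+u_b)^2E_\beta(z)$, which proves the claim.

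In $\sum_{i\in\B}\big((\beta+2)u_i^2-2u_i\big)$, this pair contributes at least $(\beta-2)/2$. Each of the other $\beta-2$ terms is at least $-1/(\beta+2)$, so the sum is nonnegative. By \eqref{sand},
\[
P\le2\theta\sum_{i\in\B}(u_i-u_i^2)\le\beta\theta S,
\]
which is the first half of \eqref{goal}.

The claim also gives $S\ge1/2$, so some $i\in\B$ has $\omega_iz_i\ge P/\beta\ge\lambda/(2\beta)$. Let $y=z_{-ij}\in\Gamma_{\beta-1}$. Clearing denominators and using Fact~\ref{newton}(A), we see that appending a nonnegative coordinate does not increase $Q_{\beta-1}$, and that $Q_{\beta-1}(y)\le Q_\beta(y,z_j)$. Hence
\[
Q_{\beta-1}(y,\tau,\tau)\le Q_{\beta-1}(y)\le Q_\beta(z_{-i})=\frac{1-\omega_i}{\omega_iz_i}.
\]
Lemma~\ref{theta}(A) now gives $Q_\beta(v)\le1/z_i+(1-\omega_i)/(\omega_iz_i)=1/(\omega_iz_i)$. This is the second half.
\end{proof}

\section{Shrink-Wrapping setting}\label{sec:setting}

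\subsection{Relaxations and dynamics}

Let $A$ have rank $m$, let $b\ne0$, and let $c$ lie outside the range of $A^T$. A point $d$ is \emph{strictly feasible} if $Ad=b$ and $d>0$. For such $d$ and $1\le r\le n-2$, the $r$th hyperbolic relaxation is
\[
\min_x\{c^Tx:\ Ax=b,\ x./d\in\cG_{n-r}\}.\tag{$HP_{r,d}$}
\]
We write its degree as $n-r=\beta+1$, and always put $z=x./d$. The \emph{swath} is the set of $d$ for which $HP_{r,d}$ has an optimal solution. The \emph{core} is the subset on which $HP_{r,d}$ and the LP have the same optimal set. The dynamics is
\begin{equation}\label{ode}
\dot d=x(d)-d .
\end{equation}
We use the following from \cite[Section~2, Theorem~3 and both parts of the Main Theorem]{Renegar:SW}.

\begin{fct}[Renegar]\label{ren}
Let $\Omega$ be the swath with the core removed.
\begin{itemize}
\item[\textup{(A)}] For $d\in\Omega$ the relaxation has a unique solution $x(d)$. It lies outside $\R^n_+$, and $x(d)./d$ is a regular point. The set $\Omega$ is relatively open and $x(d)$ is analytic on it.
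\item[\textup{(B)}] A maximal solution of \eqref{ode} in $\Omega$ is bounded. Either it exists for all $t\ge0$ and its limit points solve the LP, or it converges in finite time to a point of the core.
\end{itemize}
\end{fct}

If $x$ solves $HP_{r,d}$ and $z$ is a smooth point, the optimality conditions and \eqref{euler} provide $\mu>0$ such that
\begin{equation}\label{kkt}
s=\mu\,\omega./d\quad\text{satisfies}\quad c-s\in\operatorname{range}A^T,\quad s^Tx=0,\quad s^Td=\mu(n-\beta).
\end{equation}

\subsection{Choice of degree and coordinates}

Let $\B$ index the variables that are positive in some optimal solution, and let $\N$ index the others. Until the end of Section~\ref{sec:main} we assume that
\begin{itemize}
\item[(H1)] $A$ has rank $m$ and there is a strictly feasible point,
\item[(H2)] the optimal set is nonempty and bounded,
\item[(H3)] $\beta=|\B|\ge1$ and $\ell=|\N|\ge2$,
\end{itemize}
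and we take $r=\ell-1$. Hypothesis (H3) says only that $1\le r\le n-2$. For a nondegenerate LP we have $\beta=m$ and $r=n-m-1$, as in~\cite{Zin}.

Let $x^*$ maximize $\sum_\B\ln x_a$ over the optimal set, and let $s^*$ maximize $\sum_\N\ln s_j$ over the optimal dual slacks. These analytic centers exist by (H1), (H2) and strict complementarity. For $Ax=Ad=b$ put
\[
\xi=s^*_\N\circ x_\N,\qquad\delta=s^*_\N\circ d_\N,\qquad g=\one^T\delta=c^T(d-x^*),\qquad h=-\one^T\xi=c^T(x^*-x).
\]
In the nondegenerate case $\delta$ and $\xi$ are the coordinates used in~\cite{Zin}. We use the same orthogonal decomposition $\delta=\delta_\parallel+\delta_\perp$, where $\delta_\parallel=\Delta\one$ and $\Delta=g/\ell$.

Both $\delta$ and $\xi$ lie in the subspace $V=\{s^*_\N\circ v_\N:Av=0\}$. The optimality condition for $s^*$ states that $A_\N(\one./s^*_\N)$ is in the range of $A_\B$. Hence $\one\in V$ and $\delta_\perp\in V$.

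Let $\eta\ge0$ be the least constant such that each $w\in V$ equals $s^*_\N\circ v_\N$ for some $v$ with
\begin{equation}\label{lift}
Av=0,\qquad\|v_\B./x^*_\B\|_\infty\le\eta\|w\|_1 .
\end{equation}
For a nondegenerate LP, $\eta=\max_{a,j}|(A_\B^{-1}A_\N)_{aj}|/(x_a^*s_j^*)$. We write $\epsilon=\eta g$ for the normalized optimality gap.

If $v$ is chosen as in \eqref{lift} for $w=\xi$, then $x-x^*-v$ is in the null space of $A$ and is supported on $\B$. By the optimality condition for $x^*$, it is orthogonal to $\one./x^*_\B$. Therefore
\begin{equation}\label{primal}
\Big|\sum_{a\in\B}\frac{x_a}{x^*_a}-\beta\Big|\le\beta\eta\|\xi\|_1\qquad\text{whenever }Ax=b .
\end{equation}

Next let $x$ and $s$ be as in \eqref{kkt}, and put $\sigma=s_\N./s^*_\N$ and $H=h/\mu$. Then
\begin{equation}\label{mu}
h=s^Tx^*,\qquad\mu=\Delta+h/\ell\ge\Delta,\qquad\mu\,\omega_\N=\sigma\circ\delta .
\end{equation}
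For $v$ as in \eqref{lift}, the identity $(s-s^*)^Tv=0$ reads $(\sigma-\one)^Tw=-s_\B^Tv_\B$. So
\begin{equation}\label{dual}
|(\sigma-\one)^Tw|\le\eta h\|w\|_1\qquad\text{for all }w\in V .
\end{equation}
By \eqref{euler}, $\sigma^T\delta=g+h-\mu S$ and $\sigma^T\xi=-\mu P$. Taking $w=\delta$ and $w=\xi$ gives
\begin{equation}\label{SP}
|S-H|\le\epsilon H,\qquad|P-H|\le\eta\|\xi\|_1H .
\end{equation}

\section{On convergence to the central line}\label{sec:main}

\subsection{Central line and its potential}

Let $\CL$ be the set of strictly feasible $d$ with $\delta_\perp=0$. In the coordinates $\delta$ it lies on a line, and we call it the \emph{central line}. For a nondegenerate LP this is the central line of~\cite{Zin}. If the optimal face has positive dimension, $\CL$ also extends along the directions of that face. We measure the distance to $\CL$ by
\[
\rho=\frac{\|\delta_\perp\|}{\Delta}=\sqrt\ell\,\frac{\|\delta_\perp\|}{\|\delta_\parallel\|}
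\qquad\text{and}\qquad
\Phi=\sum_{j\in\N}\ln\frac{\Delta}{\delta_j}=\sum_{j\in\N}\psi(\delta_j/\Delta),
\]
where $\psi(a)=a-1-\ln a$. Integrating $\psi'(a)=(a-1)/a$ gives
\begin{equation}\label{psi}
\frac{(a-1)^2}{2\max\{1,a\}}\le\psi(a)\le\frac{(a-1)^2}{2\min\{1,a\}} .
\end{equation}
Hence $\rho^2\le2(1+\rho)\Phi$, and $\Phi\sim\rho^2/2$ as $\rho\to0$. Our \emph{central wedge} is
\[
\W=\{d\text{ strictly feasible}:\ \rho\le1/4,\ \epsilon\le1/50\}.
\]

We show below that $\CL$ is the core. On it we set $x(d)=x^*$, so that a trajectory started on $\CL$ runs straight to $x^*$. We can now state the \textbf{main result}.

\begin{thm}\label{main}
Assume \textup{(H1)--(H3)} and let $r=\ell-1$. Let $d(0)$ be any strictly feasible point for which $HP_{r,d(0)}$ has a solution, and put
\[
\kappa=\max\{1,\eta\,g(0)\},\qquad T=\ln\kappa+80\beta .
\]
\begin{itemize}
\item[\textup{(A)}] For all $t\ge0$ the trajectory is defined, $\Phi(t)$ is nonincreasing, and $\Delta(t)\le\Delta(0)e^{-t}$.
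\item[\textup{(B)}] For all $t\ge T$ we have $d(t)\in\W$ and
\[
\Phi(t)\le\min\big\{\Phi(0),\tfrac1{40}\big\}\,e^{-2(t-T)/\beta},\qquad
\rho(t)\le\tfrac14e^{-(t-T)/\beta},\qquad
\|\xi(t)\|\le3\|\delta_\perp(t)\| .
\]
\item[\textup{(C)}] If $d(0)\notin\CL$, then $e^t\delta_\parallel(t)$ and $e^{(1+1/\beta)t}\delta_\perp(t)$ converge to nonzero vectors, and $e^{(1+1/\beta)t}\|\xi(t)\|$ eventually lies between two positive constants.
\end{itemize}
\end{thm}

Since $\rho$ and $\Delta$ tend to $0$, the trajectory enters every wedge considered in~\cite{Zin}. This proves the conjecture made there. For a nondegenerate LP in which $A,b,c,d(0)$ are rational of total bit size $L$, Cramer's rule gives $T=O(L)$.

We prove part A now. The next two subsections provide the estimates for B and C.

\begin{lem}\label{trap}
Let $d$ be strictly feasible with $\rho<1$, and put $\Lambda=\beta/\sum_\B(d_a/x^*_a)$. If $x$ is feasible for $HP_{r,d}$ and $h\ge0$, then
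\[
0\le\min_{a\in\B}z_a\le\Lambda(1+\epsilon\|z_\N\|),\qquad
(1-\rho^2-2\rho\epsilon\Lambda)\,\|z_\N\|\le2\rho\Lambda .
\]
\end{lem}

\begin{proof}
Since $\xi=\delta\circ z_\N$, we have $\eta\|\xi\|_1\le\epsilon\|z_\N\|$ and
\begin{equation}\label{CS}
Z+h/\Delta=-\delta_\perp^Tz_\N/\Delta\le\rho\|z_\N\| .
\end{equation}
For $a\in\B$, the vector $(z_a,z_\N)$ lies in $\cG_2$. Thus $z_a+Z\ge0$ and $\|z_\N\|^2\le2z_aZ+Z^2$. With $0\le Z\le\rho\|z_\N\|$, these give $z_a\ge0$ and $(1-\rho^2)\|z_\N\|\le2\rho z_a$. The smallest $z_a$ is at most the mean of the $z_a$ with weights $d_a/x^*_a$. By \eqref{primal}, this mean is at most $\Lambda(1+\epsilon\|z_\N\|)$. Combining the two bounds finishes the proof.
\end{proof}

\begin{prop}\label{core}
The core equals $\CL$.
\end{prop}

\begin{proof}
If $\rho=0$, every $x$ in Lemma~\ref{trap} has $z_\N=0$ and $z_\B\ge0$, and so solves the LP. Conversely, if $d$ is in the core, then $x^*$ solves the relaxation. The point $x^*./d$ is smooth, with $\omega_\N=\one$. By \eqref{mu}, $h=0$, $\mu=\Delta$ and $\sigma_j=\Delta/\delta_j$. Now \eqref{dual} with $w=\one$ gives $\sum_\N\Delta/\delta_j=\ell$. The arithmetic and harmonic means of the $\delta_j$ coincide, so $\delta_\perp=0$.
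\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(A)]
The whole theorem is immediate if $d(0)\in\CL$, so let $d(0)\in\Omega$. From $\dot\delta_j=\delta_j(z_j-1)$ we obtain
\begin{equation}\label{mono}
\dot g=-g-h,\qquad\dot\Phi=-Z-h/\Delta .
\end{equation}
Here $Z\ge0$ and $h>0$, so $e^tg$ and $\Phi$ decrease. If the solution ended at a finite time, it would converge to a point of $\CL$, by Fact~\ref{ren} and Proposition~\ref{core}. Near that point, Lemma~\ref{trap} and \eqref{CS} give $-\dot\Phi=O(\rho^2)=O(\Phi)$. This prevents $\Phi$ from reaching $0$ in finite time.
\end{proof}

\subsection{Inside the central wedge}

In~\cite{Zin}, an expansion of $\xi$ near $\CL$ is obtained from Newton's method, with constants that depend on the instance. The inequalities \eqref{sand} give one with absolute constants.

\begin{prop}\label{near}
The wedge $\W$ lies in the swath. There is an absolute constant $K$ such that, for $d\in\W\setminus\CL$ and $x=x(d)$,
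\[
\theta\le2,\qquad\|z_\N\|\le\min\big\{\tfrac94,\tfrac32\theta\big\}\rho,\qquad\|\xi\|\le3\|\delta_\perp\|,\qquad
\|\xi+\theta\delta_\perp\|\le K\theta\rho\,\|\delta_\perp\| .
\]
\end{prop}

\begin{proof}
By \eqref{primal} applied to $d$, we have $\Lambda\le50/49$. So every $x$ in Lemma~\ref{trap} satisfies $\|z_\N\|\le\frac94\rho$ and $0\le\min_\B z_a\le1.04$. By \eqref{primal} again, these $x$ form a compact set, and the relaxation has a solution. As $\delta_j\le\frac54\Delta$, we also get $\|\xi\|\le3\Delta\rho$.

By \eqref{mu} and \eqref{CS}, $H\le h/\Delta\le\frac94\rho^2$. So $S\le0.15$ by \eqref{SP}, and \eqref{sand} gives $0.85\,\theta\le\min_\B z_a$. Hence $\theta\le2$.

It also follows from \eqref{sand} that $|1-\omega_j|\ge|z_j|/(\theta+|z_j|)$. Together with \eqref{ZP}, \eqref{SP} and \eqref{CS}, this gives
\[
\frac{\|z_\N\|^2}{\theta+\|z_\N\|}\le Z+P\le(1+\epsilon\|z_\N\|)(Z+H)\le1.02\,\rho\|z_\N\| .
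\]
Therefore $\|z_\N\|\le\frac32\theta\rho\le\frac38\theta$.

In the rest of this proof, $O(\cdot)$ refers to the Euclidean norm and has an absolute constant. By \eqref{sand}, $1-z_j/\theta\le\omega_j\le(1+z_j/\theta)^{-1}$ for $j\in\N$. So $\omega_\N=\one-z_\N/\theta+O(\rho^2)$. Moreover, $z_\N/\theta=\xi/(\theta\Delta)+O(\rho^2)$ and $\mu/\Delta=1+O(\rho^2/\ell)$. Substituting into $\sigma=\mu\,\omega_\N./\delta$ gives
\[
\sigma-\one=-w+O(\rho^2),\qquad\text{where}\quad w=\frac{\xi+\theta\delta_\perp}{\theta\Delta}\in V .
\]
Take the inner product with $w$. By \eqref{dual}, $\|w\|^2\le(\eta h\sqrt\ell+O(\rho^2))\|w\|$. Since $\eta h=\epsilon h/(\ell\Delta)=O(\rho^2/\ell)$, we conclude that $\|w\|=O(\rho^2)$.
\end{proof}

Fast local convergence of a discretization was studied for nondegenerate LP in~\cite{Zin:thesis,Zin}. The scheme of~\cite{Zin} uses the fixed step length $m/(m+1)$. The step length $1/(1+\theta)$, which is computable from $d$ and $x(d)$, gives quadratic convergence with absolute constants.

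\begin{cor}
For $d\in\W\setminus\CL$, the point $d^+=(x(d)+\theta d)/(1+\theta)$ is strictly feasible, with $\Delta^+\le\frac23\Delta$ and $\rho^+\le2K\rho^2$. If also $\rho\le1/(4K)$, the iteration stays in $\W$, and $\rho$ either vanishes after finitely many steps or tends to $0$ Q-quadratically.
\end{cor}

\begin{proof}
Positivity follows from $z_\B\ge0$ and $\|z_\N\|<\theta$. We have $(1+\theta)\Delta^+=\theta\Delta-h/\ell$, and $0\le h\le\frac32\theta\Delta\rho^2$ by \eqref{CS}. So $(1+\theta)\Delta^+$ lies between $\theta\Delta/2$ and $\theta\Delta$. Finally, $(1+\theta)\|\delta^+_\perp\|\le\|\xi+\theta\delta_\perp\|\le K\theta\Delta\rho^2$.
\end{proof}

\subsection{Away from the central line}

The next estimate assumes nothing about the distance to $\CL$. Its first part is superlinear in $\Phi$, which makes the entry time independent of $\Phi(0)$. Its second part gives the sharp exponent.

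\begin{prop}\label{far}
Let $d\in\Omega$ and $\epsilon\le1/50$. Then $\beta\theta\ge1/(1+3\epsilon)$, and
\[
-\dot\Phi\ge\frac{\Phi^{4/3}}{12\beta}.
\]
If $\Phi<1/2$, then also
\[
-\dot\Phi\ge\frac2\beta\,(1-9\epsilon)\,\big(1-\sqrt{2\Phi}\big)\,\Phi .
\]
\end{prop}

\begin{proof}
Put $D=-\beta(1+5\epsilon)\dot\Phi$. We bound $D$ from below and $\Phi$ from above in terms of $\omega$.

\emph{Lower bounds on $D$.} As $\one^T\xi\le0$ and $z_j\ge-\lambda$, we have $\|\xi\|_1\le2g\lambda$. So \eqref{SP} gives $|P-H|\le2\epsilon\lambda H$. From $\lambda S\ge P$ we get $\lambda(1+\epsilon)\ge1-2\epsilon\lambda$, that is, $\lambda\ge1/(1+3\epsilon)$. The claim about $\theta$ now follows from Lemma~\ref{lower}.

By \eqref{sand} and Lemma~\ref{lower}, each $j\in\N$ satisfies $(1-\omega_j)z_j\ge(\lambda/\beta)\chi_j$, where
\[
\chi_j=\begin{cases}(1-\omega_j)^2/\omega_j,&\omega_j\ge1,\\
(1-\omega_j)^2\max\{1,\,1/(4u_j)\},&\omega_j<1.\end{cases}
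\]
Using \eqref{mono}, $Z\ge0$ and \eqref{ZP}, we obtain
\[
-\dot\Phi\ge Z+H\ge\frac{Z+P}{1+2\epsilon\lambda}\ge\frac{\sum_\N\chi_j}{\beta(1/\lambda+2\epsilon)}\ge\frac{\sum_\N\chi_j}{\beta(1+5\epsilon)} .
\]
With \eqref{SP}, this shows that
\begin{equation}\label{D1}
\sum_{j\in\N}\chi_j\le D,\qquad H\le D,\qquad\beta S\le D .
\end{equation}
Expanding the terms indexed by $\B$ in \eqref{ball} gives
\begin{equation}\label{D2}
\sum_{j\in\N}(1-u_j)^2+S\le2\sum_{a\in\B}u_a\le2\sqrt{\beta S}\le2\sqrt D .
\end{equation}

\emph{Upper bound on $\Phi$.} Let $\Psi=\sum_\N\psi(\omega_j)$ and $\gamma_j=\sigma_j\Delta/\mu$, so that $\omega_j=\gamma_j\delta_j/\Delta$. Since $\ln\gamma_j+1\le\gamma_j$,
\[
\Phi-\Psi=\sum_{j\in\N}(\ln\gamma_j+1-\omega_j)\le\sum_{j\in\N}\gamma_j\Big(1-\frac{\delta_j}{\Delta}\Big)=-\frac{(\sigma-\one)^T\delta_\perp}{\mu}.
\]
As $\|\delta_\perp\|_1\le2g$, inequality \eqref{dual} yields
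\begin{equation}\label{PhiPsi}
\Phi\le\Psi+2\epsilon H .
\end{equation}

\emph{First inequality.} For all $u>0$,
\[
\psi(u^2)=(1-u)^2+2\psi(u)\le2(1-u)^2\max\{1,u^{-1/2}\}.
\]
For $u\ge1$ this follows from \eqref{psi}. For $u<1$, the bound $-\ln u\le(1-u)/\sqrt u$ gives $\psi(u)\le(1-u)^2/(\sqrt u+u)$, and $1+2/(\sqrt u+u)\le2/\sqrt u$.

By definition, $(1-u_j)^2\max\{1,1/u_j\}\le4\chi_j$. So the Cauchy--Schwarz inequality, \eqref{D1} and \eqref{D2} give
\[
\Psi\le2\Big(\sum_\N(1-u_j)^2\Big)^{1/2}\Big(4\sum_\N\chi_j\Big)^{1/2}\le4\sqrt2\,D^{3/4}.
\]
Also $H\le D$ and $H\le S/(1-\epsilon)\le4\sqrt D$, so $H\le2D^{3/4}$. By \eqref{PhiPsi}, $\Phi\le6D^{3/4}$. The first inequality follows because $1.1\cdot6^{4/3}<12$.

\emph{Second inequality.} It is immediate if $D\ge2\Phi$, so assume $D<2\Phi<1$. From $\chi_j\le D$ we get $\min\{\omega_j,1/\omega_j\}\ge1-\sqrt D$. By \eqref{psi}, $\psi(\omega_j)\le\chi_j/(2-2\sqrt D)$. Hence \eqref{D1} and \eqref{PhiPsi} give
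\[
\Phi\le\frac{(1+4\epsilon)D}{2(1-\sqrt D)}\le\frac{(1+4\epsilon)D}{2(1-\sqrt{2\Phi})}.
\]
It remains to note that $(1+4\epsilon)^{-1}(1+5\epsilon)^{-1}\ge1-9\epsilon$.
\end{proof}

\subsection{Entry time and exact rates}

\begin{proof}[Proof of Theorem~\ref{main}(B)]
Let $t_0=\ln(50\kappa)$. By part A, $\epsilon(t)\le e^{-(t-t_0)}/50$. For $t\ge t_0$, Proposition~\ref{far} shows that $\Phi^{-1/3}$ grows at rate at least $1/(36\beta)$. So $\Phi\le1/8$ from time $t_1=t_0+72\beta$ on, whatever $\Phi(0)$ was.

For $t\ge t_1$ put $y=\sqrt{2\Phi}\le1/2$. The second inequality of the proposition reads
\[
\frac{d}{dt}\ln\frac{y}{1-y}\le-\frac{1-9\epsilon}{\beta}.
\]
Since $\int_{t_1}^\infty9\epsilon\,dt\le9/50$, we get $y(t)\le3y(t_1)e^{-(t-t_1)/\beta}$. Now $T\ge t_1+4\beta$, so
\[
\Phi(t)\le9e^{-8}\min\big\{\Phi(0),\tfrac18\big\}\,e^{-2(t-T)/\beta}\qquad\text{for }t\ge T .
\]
This implies the stated bound on $\Phi$. The inequality $\rho^2\le2(1+\rho)\Phi$ gives first $\rho\le1/4$, and then $\rho^2\le\frac52\Phi$. Thus $d(t)\in\W$ and the bound on $\rho$ holds. Proposition~\ref{near} bounds $\xi$.
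\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(C)]
Here $t$ is large, and the constants in $O(\cdot)$ may depend on the trajectory. Both $\rho$ and $\epsilon$ are integrable in $t$. By Proposition~\ref{near}, \eqref{CS} and \eqref{SP}, we have $z_\N=O(\rho)$, $h/g=O(\rho^2)$ and $S=O(\rho^2)$. Since $\frac{d}{dt}\ln(e^t\Delta)=-h/g$, the function $e^t\Delta$ has a positive limit.

We next show that $|\theta-1/\beta|$ is integrable. We know that $1-3\epsilon\le\beta\theta\le2\beta$. For $a\in\B$, inequality \eqref{sand} gives $z_a\ge\theta(1-S)$, so $1/z_a$ is bounded. The expansion
\[
E_{\beta-i}(z)=E_\beta(z_\B)\sum_{k\ge0}E_k(z_\N)\,E_{k+i}(\one./z_\B),\qquad i=0,1,
\]
then gives $1/\theta=\sum_\B1/z_a+O(\rho)$. By the inequality of arithmetic and harmonic means,
\[
\frac{d}{dt}\sum_{a\in\B}\ln d_a=\sum_{a\in\B}z_a-\beta\ge\beta(\beta\theta-1)-O(\rho).
\]
The trajectory is bounded, so the integrals of $\beta\theta-1$ up to time $t$ are bounded above. The negative part of $\beta\theta-1$ is at most $3\epsilon$. Hence $|\beta\theta-1|$ is integrable.

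By Proposition~\ref{near}, $\xi=-\theta\delta_\perp+O(\rho\|\delta_\perp\|)$. Project $\dot\delta=\xi-\delta$ onto the orthogonal complement of $\one$. For $W=e^{(1+1/\beta)t}\delta_\perp\ne0$ this gives
\[
\|\dot W\|\le\big(|\theta-1/\beta|+O(\rho)\big)\|W\| .
\]
The coefficient is integrable. So $\ln\|W\|$ is bounded and $\dot W$ is integrable, and $W$ has a nonzero limit. The statement about $\xi$ follows from the bounds on $\theta$.
\end{proof}

Up to constant factors, both terms of $T$ are necessary, even for nondegenerate LP.

Examples:
\begin{itemize}
\item Minimize $x_1+x_2$ subject to $x_3=\dots=x_n=1$, $x\ge0$. Here $\beta=m=n-2$ and $\kappa=1$. The boundary of the relaxation is $(1+mz_1)(1+mz_2)=1$, and the solution has $1+mz_1=\sqrt{d_2/d_1}$. So $y=\ln(d_1/d_2)$ obeys $\dot y=-\frac2m\sinh\frac y2$, and $\tanh(y/4)$ is proportional to $e^{-t/m}$. For $y>0$ we have $\rho=\sqrt2\tanh(y/2)\ge\tanh(y/4)$. If $y(0)$ is large, the trajectory needs time greater than $\beta$ to enter $\W$.
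\item Minimize $x_1+\alpha x_2$ subject to $x_1+x_2+x_3=1$, $x\ge0$, with $0<\alpha<1$. Here $\beta=1$ and $\eta=1/\alpha$. The central path consists of the feasible points $d=\nu\one./(1+y,\alpha+y,y)$ with $y,\nu>0$. The trajectory started at $y=1$ follows this path \cite[Theorem~5]{Renegar:SW}. Along it, $g+h=\nu(3-E_1(z))\le3\nu$ and $g\ge d_1\ge\nu/2$. So $g(t)\ge g(0)e^{-6t}\ge e^{-6t}/5$. In $\W$ we have $\frac38g\le\delta_2\le\alpha\le1/\kappa$. The entry time is therefore at least $\frac16\ln\kappa-O(1)$.
\end{itemize}

\begin{rem}\label{degree}
The choice $r=\ell-1$ is forced. If $r\ge\ell$, then $x^*./d$ is interior to the cone, and the relaxation is never exact. If $r\le\ell-2$, every feasible point of the relaxation has $z_\N\in\cG_2$. Then $\|z_\N\|\le Z$ and $\one^T\xi\ge\Delta(1-\rho)Z$. So all points with $\rho\le1$ lie in the core. They move straight to $x^*$ with $\rho$ constant, and $\CL$ does not attract them.
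\end{rem}

\section{Pathological Shrink-Wrapping trajectories}\label{sec:curv}

The experiments in~\cite{Zin} found nearly straight Shrink-Wrapping trajectories on two instances whose central paths turn sharply. We show that in the worst case the trajectories also turn exponentially often. As in~\cite{Zin}, we take $r=n-m-1$, start at the analytic center of the feasible region, and measure total curvature in the variables of the inequality form. Thus $\beta=m$ in Section~\ref{sec:basics} and in \eqref{kkt}. The device is to multiply the feasible region by a simplex.

\begin{prop}\label{wide}
Take a strictly feasible LP with $m-1$ independent equations, a bounded feasible region and a nonconstant objective. Append $k=m+1$ nonnegative variables of zero cost, constrained to have sum $k$, and let $n$ be the total number of variables. Then the trajectory started at the analytic center exists for all $t\ge0$, its objective value tends to the optimum, and
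\[
d(t)\ge\frac{f}{4n^3}\qquad\text{for every feasible $f$ with }c^Tf\le c^Td(t).
\]
\end{prop}

\begin{proof}
At the analytic center, $\sum_ix_i/d_i(0)=n$ whenever $Ax=b$. Hence $d(0)\ge f/n$ for every feasible $f$. Also $d(0)$ is in the swath, because $\cG_2\cap\{E_1=n\}$ is compact. Some optimal solution has at least $k$ positive coordinates, and so is interior to the cone of every relaxation. The core is therefore empty, and Fact~\ref{ren} gives the first two claims.

By symmetry and uniqueness of the trajectory, the $k$ new coordinates of $d$ stay equal to $1$. So they have $z_j=1$ and a common value $u$ of $u_j$. By \eqref{ball}, $k(1-u)^2\le k-1$, whence $u\ge1/(2k)$. By \eqref{pairs}, every $i$ with $z_i\le1$ has $\omega_i\ge1/(4k^2)$.

As long as $c^Tf\le c^Td$, relation \eqref{kkt} gives $s_if_i\le s^Tf\le s^Td\le\mu n$. That is, $d_i\ge\omega_if_i/n$. So $d_i<f_i/(4n^3)$ would force $z_i>1$ and $\dot d_i>0$. Since $c^Td$ decreases, this applies throughout $[0,t]$, and $d_i$ cannot fall below $f_i/(4n^3)$.
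\end{proof}

\begin{thm}\label{curv}
For each $p\ge1$ there is a nondegenerate LP with $n=8p+8$ variables and a bounded feasible region whose Shrink-Wrapping trajectory from the analytic center has total curvature greater than $2^p-1$.
\end{thm}

\begin{proof}
The instance, and the method of comparing a curve with the coordinatewise largest point of a sublevel set, come from~\cite{ABGJ}. For large $M$, minimize $y_0$ over nonnegative $y_j,w_j$, $0\le j\le p$, subject to $y_0\le M^2$, $w_0\le M$ and
\[
y_j\le My_{j-1},\qquad y_j\le Mw_{j-1},\qquad w_j\le M^{1-2^{-j}}(y_{j-1}+w_{j-1}),\qquad1\le j\le p .
\]
With slacks, this has $5p+4$ variables and $3p+2$ equations. Append $3p+4$ variables as in Proposition~\ref{wide}. The variables of the inequality form are the $y_j$, the $w_j$ and all but one of the appended variables.

For each $\nu\in[0,2]$, the trajectory passes through a point with $y_0=M^\nu/n$. The corresponding sublevel set has a coordinatewise largest pair $(y,w)$, found by making each variable in turn as large as its constraints allow. By Proposition~\ref{wide}, at this point of the trajectory $y_j$ and $w_j$ equal $M^{a_j}$ and $M^{b_j}$, up to factors bounded above and below independently of $M$. Here $a_0=\nu$, $b_0=1$ and
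\[
a_j=1+\min\{a_{j-1},b_{j-1}\},\qquad b_j=1-2^{-j}+\max\{a_{j-1},b_{j-1}\}.
\]
Thus $a_j+b_j-\nu$ does not depend on $\nu$, and $a_j-b_j=2^{-j}-|a_{j-1}-b_{j-1}|$. By induction, $a_j-b_j$ equals $(-1)^{i+1}2^{-j}$ at $\nu=i2^{1-j}$ and is linear between these points.

Let $X_i$ be the point of the trajectory with $\nu=i2^{1-p}$, for $0\le i\le2^p$. Its largest exponent is $\max\{a_p,b_p\}$, which is positive and increases strictly with $i$. It is attained only by $y_p$ for odd $i$, and only by $w_p$ for even $i$. So, as $M\to\infty$, the directions of the chords $X_i-X_{i-1}$ tend alternately to two orthogonal coordinate vectors. The $2^p-1$ turning angles of the inscribed polygon tend to $\pi/2$. Fix $M$ so that each exceeds $1$.

It remains to make the LP nondegenerate, which an arbitrarily small generic perturbation of $(b,c)$ does. Along the compact arc used above, each relaxation is a strictly feasible convex problem with a unique minimizer, lying outside $\R^n_+$. Nearby relaxations therefore have nearby minimizers, and these are unique by Fact~\ref{ren}. So the vector field is continuous in $(d,c)$ near the arc, with $b=Ad$. The analytic center is continuous in $b$, and the unperturbed trajectory is unique. By continuous dependence for ordinary differential equations, the perturbed trajectory has an inscribed polygon with $2^p-1$ turning angles greater than $1$. The total curvature of a curve is at least that of any inscribed polygon~\cite{Milnor}.
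\end{proof}

\section{Conclusion}

When the degree of the relaxation is matched to the optimal face, the central line attracts the entire swath, whether or not the LP is degenerate. The angle with the line decays exactly like $e^{-t/\beta}$. The data of the instance enter the bound only through $\beta$ and the delay $\ln\kappa$.

The time $T$ is that of the continuous flow and is not an iteration count; by Theorem~\ref{curv}, a trajectory can turn exponentially often before it straightens. The dimension in that theorem grows with $n$. It therefore does not decide whether total curvature can be bounded in terms of the dimension alone, a possibility raised in~\cite{Zin}.

\end{document}
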